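# Riemannian Optimization Is Exponentially Faster than EM for Overlapping Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the local complexity of maximum likelihood for mixtures of $K$ Gaussians with unrestricted covariances in $\mathbb R^d$. EM needs order $1/\lambda$ iterations to halve its error, where $1-\lambda$ is the largest fraction of missing information, and $\lambda$ vanishes as components merge. Known general remedies either reduce this count to $\lambda^{-1/2}$ or work with a matrix of order $d^4$ entries. Hosseini and Sra observed that Riemannian solvers on a lifted parameter space suffer far less from overlap. We prove that for balanced mixtures with fixed $K$, restarted conjugate gradients and LBFGS on their formulation need only $\mathrm{polylog}(1/\lambda)$ iterations, uniformly in the dimension. The reason is that the Fisher information of a Gaussian mixture has boundedly many eigenvalue scales. We also introduce a Riemannian metric, built from matrices of order at most $K(d+1)$, in which $\mathrm{poly}(K,\log(1/\lambda))$ iterations suffice for all weights, means and covariances. A stochastic variant reaches the accuracy of maximum likelihood with a sample size quadratic in $d$.

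## 1 Introduction

A Gaussian mixture model (GMM) on $\mathbb R^d$ has density
$$p=\sum_{j=1}^K\alpha_jN_j,\tag{1.1}$$
where the $N_j$ are distinct Gaussian densities with means $\mu_j$ and covariances $\Sigma_j\succ0$. To fit it to a sample $x_1,\dots,x_n$, one solves
$$\max_{\{\alpha_j,\mu_j,\Sigma_j\}}\ \frac1n\sum_{i=1}^n\log p(x_i).\tag{1.2}$$
The usual solver is EM [4], which costs $O(nKd^2)$ operations per iteration. For data drawn from (1.1), its local contraction factor tends to $1-\lambda$, where $\lambda$ is the smallest eigenvalue of the Fisher information relative to the complete-data information. Two nearby components suffice to make $\lambda$ small.

**Difficulties and motivation.** Redner and Walker [19] recommended Newton-type methods for this reason. Xu and Jordan [24] replied that such methods scale badly, and with full covariances the Hessian has order $K^2d^4$ entries. Conjugate gradients (CG) avoid forming it, but their standard guarantee is $O(\min\{\lambda^{-1/2},Kd^2\})$ iterations. The slow directions are also too many to treat individually: when two components nearly coincide, every opposite perturbation of the pair is slow, and these form a space of dimension about $d^2/2$.

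Hosseini and Sra [7] encode each component by a positive definite matrix of order $d+1$, which makes the likelihood of one Gaussian geodesically concave. They report that Riemannian CG and LBFGS then depend much less on overlap than EM does. Their theory concerns a single component and does not explain this. We explain it, and we adapt the geometry to the whole mixture.

**Contributions.** Write $\alpha=\min_j\alpha_j$ and $L=1+\log(K/\lambda)$.

- We construct a Riemannian metric in which all but $\mathrm{poly}(K,L)$ eigenvalues of the Fisher information lie between $1/3$ and $\mathrm{poly}(K,L)$ (Theorem 4). Forming it costs about as much as $K$ iterations of EM.
- We show that, without preconditioning, the spectrum of the information occupies a number of dyadic intervals bounded in terms of $\alpha$ alone (Theorem 6).
- We deduce that CG and LBFGS halve the likelihood gap in $\mathrm{poly}(K,L)$ iterations in the new metric, and in $(2L)^{C(\alpha)}$ iterations in the formulation of [7] (Theorem 10).
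- We give a non-asymptotic, single-pass version that needs $O(Kd^2/(\alpha\lambda)^2)$ samples (Theorem 11).

The bounds of Theorem 10 involve neither the dimension nor the conditioning of the covariances. All convergence results are local and assume that the data come from the model. A general global guarantee would have to contend with bad local maxima [10] and with a $d^{\Omega(K)}$ statistical query lower bound [5].

### 1.1 Related work

The dependence of EM on overlap is analyzed in [15, 19, 24]. CG acceleration of EM goes back to [8], and a Riemannian Newton method for the lifted problem appears in [22]. Logarithmic iteration counts are known for a symmetric over-specified model with two components [20], and local linear convergence for over-parameterized mixtures with identity covariances [23]. Variance-reduced methods such as [11] make iterations cheaper, whereas our concern is their number. We know of no earlier method for general covariances that combines $O(d^2)$ work per data point with a dimension-free iteration bound better than $\lambda^{-1/2}$.

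Several of our tools have precedents. Kronecker approximations of Fisher matrices underlie K-FAC [16]. The Hölder argument in Section 3.2 is the one behind the level-$k$ inequalities [18]. The behavior of CG with outlying eigenvalues is classical [1], and spectra with several scales are treated in [12]. Liu and Moitra [13, 14] used differential operators that annihilate polynomial multiples of Gaussians, and showed that boundedly many Hermite moments control such sums. Lemmas 7 and 8 follow that idea.

## 2 Background

The letters $c,C$ denote positive absolute constants unless a dependence is stated. Norms of matrices and tensors are Frobenius norms.

### 2.1 Lifted mixtures and their information

Let $D=d+1$ and $y=(x,1)\in\mathbb R^D$. Write $E_j$ for expectation under $N_j$, and let $S_j=E_j[yy^T]$ be the lifted matrix of [7]. We allow arbitrary positive weights and minimize
$$\mathcal L_n=\sum_j\alpha_j-\frac1n\sum_i\log p(x_i).$$
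Local minimizers have $\sum_j\alpha_j=1$ and are the local maximizers of (1.2). The matrices $\alpha_jS_j$ identify the parameter $\theta$ with a $K$-tuple of positive definite matrices.

We represent a tangent vector by the derivatives $h_j=y^TH_jy$ of $\log(\alpha_jN_j)$, with $H_j$ symmetric. For small $h$, let $\theta+h$ be the mixture with terms $e^{h_j}\alpha_jN_j$. With $\gamma_j=\alpha_jN_j/p$, the differential of $\mathcal L_n$ is
$$h\mapsto\sum_j\langle R_j,H_j\rangle,\qquad R_j=\alpha_jS_j-\frac1n\sum_i\gamma_j(x_i)y_iy_i^T.$$
The score is $s(h)=\sum_j\gamma_jh_j$. The Fisher information and the complete-data information are
$$F(h)=\int s(h)^2p,\qquad g(h)=\sum_j\alpha_jE_jh_j^2.$$
Jensen's inequality gives $F\le g$. Distinct Gaussians are linearly independent over the polynomials, so $\lambda=\min F/g$ is positive.

We use the following classical facts [4, 19]. If the data are drawn from $\theta$, then almost surely $\mathcal L_n$ has local minimizers $\hat\theta_n\to\theta$. The Hessians at $\hat\theta_n$ converge to $F$, and the spectral radius of the Jacobian of EM there converges to $1-\lambda$.

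The *affinity* of two components is
$$A_{jl}=\int\sqrt{N_jN_l}=\det(I-Z^2)^{1/4}\exp\Big(-\tfrac18\big|\bar\Sigma^{-1/2}(\mu_j-\mu_l)\big|^2\Big),\tag{2.1}$$
where $\bar\Sigma=\frac12(\Sigma_j+\Sigma_l)$ and $Z=\frac12\bar\Sigma^{-1/2}(\Sigma_j-\Sigma_l)\bar\Sigma^{-1/2}$. Testing with $h_j=1/\alpha_j$ and $h_l=-1/\alpha_l$ gives $\lambda\le4(1-A_{jl})$. So EM is slow whenever two components are close.

### 2.2 Polynomials of Gaussian variables

Let $\varphi$ be the standard Gaussian density and $E$ its expectation. The Hermite tensors are defined by $e^{z^Tx-z^Tz/2}=\sum_m\langle \mathrm{He}_m(x),z^{\otimes m}\rangle/m!$. Put $x_u=u^Tx$, and $q_A=x^TAx-\operatorname{tr}A$ for symmetric $A$. Then
$$\begin{aligned}
x_ux_v&=u^Tv+\langle \mathrm{He}_2,u\otimes v\rangle,\\
q_Ax_v&=2x_{Av}+\langle \mathrm{He}_3,A\otimes v\rangle,\\
q_Aq_B&=2\langle A,B\rangle+4\langle \mathrm{He}_2,AB\rangle+\langle \mathrm{He}_4,A\otimes B\rangle.
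\end{aligned}\tag{2.2}$$
Under any Gaussian law, a polynomial $P$ of degree at most $m$ satisfies $\|P\|_q\le(q-1)^{m/2}\|P\|_2$ for $q\ge2$ (hypercontractivity [9]). If $P\neq0$, it also satisfies $\Pr(|P|\le\varepsilon\|P\|_2)\le Cm\varepsilon^{1/m}$ (Carbery–Wright [2]).

**Lemma 1.** *If $P$ has degree at most $m$, then $E_jP^2\le C(m)\,b^{2m}EP^2$, where $b=1+|\mu_j|+\|\Sigma_j-I\|^{1/2}$.*

*Proof.* The tensors $E_j\mathrm{He}_i$ have generating function $\exp(\mu_j^Tz+\frac12z^T(\Sigma_j-I)z)$, so $\|E_j\mathrm{He}_i\|\le C(i)b^i$. Expand $P^2$ in Hermite tensors and use $(EP^4)^{1/2}\le3^mEP^2$. ∎

### 2.3 Riemannian conjugate gradients

We consider Riemannian CG (Fletcher–Reeves or Polak–Ribière) and LBFGS, with a smooth retraction and vector transport, restarted every $m$ iterations. Line searches are exact: they stop at the first stationary point along the curve. A direction that is not a descent direction is replaced by the negative gradient. The next lemma is the familiar comparison with linear CG (cf. [3]).

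**Lemma 2.** *Let $\hat\theta$ be a nondegenerate local minimizer of a smooth cost. Suppose a polynomial $Q$ of degree at most $m$ has $Q(0)=1$ and $|Q|\le1/2$ on the spectrum of the Riemannian Hessian at $\hat\theta$. Then, from every point close enough to $\hat\theta$, each cycle of $m$ iterations at least halves the gap in cost.*

*Proof.* The cost decreases along each search curve, so the iterates stay in a small connected component of a sublevel set. Suppose the claim fails for starting points tending to $\hat\theta$. Dilate normal coordinates so that these points have unit norm, and pass to a convergent subsequence.

The rescaled costs converge locally in $C^2$ to the Hessian quadratic, and the metric, retraction and transport converge to their Euclidean versions. On this quadratic both methods produce the iterates of linear CG [17], which reduce the gap by a factor $\max Q^2\le1/4$ within $m$ steps. Until this first happens the gradients are nonzero and the line minima are nondegenerate, so the rescaled iterates converge to the linear ones. Later steps cannot increase the cost. This is a contradiction. ∎

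**Lemma 3.** *Let $\Lambda\subset(0,\infty)$ be finite. There is a polynomial $Q$ with $Q(0)=1$ and $|Q|\le1/100$ on $\Lambda$ whose degree is at most:*

(a) *$C\Theta(1+r\log(2\Theta/\lambda))$, if $\lambda\le1\le\Theta$, $\Lambda\subset[\lambda,\infty)$, and all but $r$ points of $\Lambda$ lie in $[1/4,\Theta]$;*

(b) *$(9+\log_2(a_1/a_N))^N$, if $\Lambda\subset\bigcup_{i\le N}[a_i,2a_i]$ with $a_1>\dots>a_N>0$.*

*Proof.* For (a), take $(1-t/\Theta)^m\prod_i(1-t/t_i)$, where $t_i$ are the exceptional points. On $[1/4,\Theta]$ its modulus is at most $e^{-m/(4\Theta)}(\Theta/\lambda)^r$.

For (b), take $\prod_i(1-t/(2a_i))^{m_i}$ with $m_i=7+\lceil\log_2(a_1/a_N)\rceil\sum_{l>i}m_l$. On $[a_i,2a_i]$ the factors with $l<i$ have modulus at most $1$, the $i$th at most $2^{-m_i}$, and those with $l>i$ at most $(a_1/a_N)^{m_l}$. ∎

## 3 Problem reformulation

The lift of [7] attaches the second moments of $y$ to each component. We attach to each group of overlapping components the joint second moments of the vectors $\gamma_jy$.

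In this section $\lambda\in(0,1]$ may be any number with $F\ge\lambda g$. Put $\delta=(\lambda/(18K))^2$. Call a partition of the components *admissible* if affinities between different groups are at most $\delta$, and each group is connected by pairs of affinity at least $\delta^2$. Single-linkage clustering at any threshold in $[\delta^2,\delta]$ gives such a partition.

For a group $J$, define
$$\bar S_J=\frac1{|J|}\sum_{j\in J}S_j,\qquad \Gamma_J=\Big[\int\gamma_j\gamma_l\,yy^Tp\Big]_{j,l\in J}.$$
Given a differential $R$, place the matrices $R_j$, $j\in J$, side by side to form $R_J$. Set
$$(\mathcal P_0R)_J=\operatorname{sym}\big(\bar S_J^{-1}R_J\Gamma_J^{-1}\big),\qquad \mathcal P=g^{-1}+\mathcal P_0,\tag{3.1}$$
where sym symmetrizes each $D\times D$ block. Our Riemannian metric is $\mathcal P^{-1}$, so the gradient is $\mathcal PR$. To first order, $-g^{-1}R$ is the EM step. The term $\mathcal P_0R$ corrects it for overlap.

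The construction is equivariant under affine maps of the data. Estimating the $\Gamma_J$ from $n$ points and inverting them costs $O(nK^2d^2+K^3d^3)$. Applying $\mathcal P$ costs $O(K^2d^3)$, since $g$ is diagonal in the Hermite bases of the components.

**Theorem 4.** *For every GMM and admissible partition, all eigenvalues of $\mathcal PF$ are at least $\lambda$. With $\Theta=CK^{10}L^5$, all but at most $\Theta^2$ of them lie in $[1/3,\Theta]$.*

### 3.1 A comparison of norms

The proof rests on a lemma that makes no reference to mixtures. Let $\phi_1,\dots,\phi_k$ be functions such that $h\mapsto\sum_j\phi_jh_j$ maps tuples of quadratics injectively into $L^2(\varphi)$. Let $\mathcal V_m$ be the image of the tuples of degree at most $m$, with the norm $\|\cdot\|$ of $L^2(\varphi)$. For $f\in\mathcal V_2$ put
$$\|f\|_\otimes^2=\min\Big\{\sum_{a=1}^D\|\psi_a\|^2:\ f=\sum_{a=1}^Dy_a\psi_a,\ \psi_a\in\mathcal V_1\Big\}.$$
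This is a quotient of a Euclidean norm. If $\Gamma$ is the Gram matrix of the functions $\phi_jy_a$, its dual form on tuples $R=[R_1,\dots,R_k]$ of symmetric matrices is therefore
$$\operatorname{tr}(R\,\Gamma^{-1}R^T).\tag{3.2}$$

**Lemma 5.** *Suppose that $\beta\ge1$ and that the tensors $T_m(f,f')=E[ff'\mathrm{He}_m]$ satisfy*
$$\|T_m(f,f')\|\le\beta^m\|f\|\|f'\|\qquad(f,f'\in\mathcal V_1,\ m\le4).\tag{3.3}$$
*Let $\Theta_0=Ck^4\beta^6$. Then $\frac12\|f\|_\otimes^2\le\|f\|^2\le\Theta_0\|f\|_\otimes^2$ on a subspace of $\mathcal V_2$ of codimension at most $\Theta_0^2$.*

*Proof.* Let $e_1,\dots,e_k$ be an orthonormal basis of $\mathcal V_0$, and put $T_{ij}=T_2(e_i,e_j)$. The matrix $\sum_{i,j}T_{ij}^2$ has trace at most $k^2\beta^4$. Its eigenvectors with eigenvalue at most $1/(64k)$ span a subspace $U\subset\mathbb R^d$ of codimension $r\le64k^3\beta^4$. By Cauchy–Schwarz,
$$\Big|\sum_{i,j}u_i^TT_{ij}u_j\Big|\le\frac18\sum_i|u_i|^2\qquad(u_i\in U).\tag{3.4}$$
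Let $\mathcal X=\{\sum_ie_ix_{u_i}:u_i\in U\}$. By (2.2) and (3.4),
$$\frac78\sum_i|u_i|^2\le\Big\|\sum_ie_ix_{u_i}\Big\|^2\le\frac98\sum_i|u_i|^2.\tag{3.5}$$
Let $w_1,\dots,w_t$ be an orthonormal basis of the orthogonal complement of $\mathcal X$ in $\mathcal V_1$. Here $t=k(r+1)$.

*Lower bound.* Consider
$$f=\sum_ie_iq_{A_i}+\sum_lw_lx_{v_l},$$
where $v_l\in U$ and each $A_i$ is symmetric and traceless with range in $U$. With $d'=\dim U$ we have $\binom{d+2}2=\binom{d'+1}2+d'(r+1)+\binom{r+2}2$. So the space of parameters $(A,v)$ has dimension at least $\dim\mathcal V_2-k\binom{r+2}2-k$. By (2.2),
$$\|f\|^2=2\sum_i\|A_i\|^2+\sum_l|v_l|^2+4\sum_{i,j}\langle T_{ij},A_iA_j\rangle+4\sum_{i,l}E[e_ix_{A_iv_l}w_l]+\mathcal R,$$
where
$$\mathcal R=\sum_{i,j}\langle T_4(e_i,e_j),A_i\otimes A_j\rangle+2\sum_{i,l}\langle T_3(e_i,w_l),A_i\otimes v_l\rangle+\sum_{l,l'}\langle T_2(w_l,w_{l'}),v_l\otimes v_{l'}\rangle.$$
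Applying (3.4) column by column shows that the third term is at least $-\frac12\sum_i\|A_i\|^2$. The fourth term vanishes, because $e_ix_{A_iv_l}\in\mathcal X$.

By (3.3), the quadratic form $\mathcal R$ in $(A,v)$ has Frobenius norm at most $k\beta^4+t\beta^2$. Hence at most $4(k\beta^4+t\beta^2)^2$ of its eigenvalues are below $-1/2$. On the span of the other eigenvectors,
$$\|f\|^2\ge\sum_i\|A_i\|^2+\frac12\sum_l|v_l|^2.$$
In particular $(A,v)\mapsto f$ is injective there, and its image has codimension $O(k^8\beta^{12})$.

Let $A_{ia}$ be the $a$th column of $A_i$. Since $A_i$ is traceless, $f=\sum_{a\le d}x_a\psi_a$ with $\psi_a=\sum_ie_ix_{A_{ia}}+\sum_l(v_l)_aw_l$. By (3.5),
$$\|f\|_\otimes^2\le\frac98\sum_i\|A_i\|^2+\sum_l|v_l|^2\le2\|f\|^2.$$

*Upper bound.* The minimizing representation $(\psi_a)$ depends linearly on $f$. Splitting $\psi_1,\dots,\psi_d$ along $\mathcal X$ and its complement, and using (3.5), we get matrices $B_i$ and vectors $v_l$ with
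$$f=\psi_D+\sum_ie_i\,x^TB_ix+\sum_lw_lx_{v_l},\qquad \|f\|_\otimes^2\ge\|\psi_D\|^2+\frac78\sum_i\|B_i\|^2+\sum_l|v_l|^2.$$
Impose the $k$ linear conditions $\operatorname{tr}B_i=0$. Then (2.2) and (3.3) give $\|e_i\,x^TB_ix\|^2\le7\beta^4\|B_i\|^2$ and $\|w_lx_{v_l}\|^2\le2\beta^2|v_l|^2$. By Cauchy–Schwarz, $\|f\|^2\le(1+8k\beta^4+2t\beta^2)\|f\|_\otimes^2$. Intersecting the two subspaces finishes the proof. ∎

### 3.2 Proof of Theorem 4

*Separating the groups.* We have $\int\gamma_j\gamma_lp\le\sqrt{\alpha_j\alpha_l}A_{jl}$ and $\int\gamma_jh_j^4p\le81\alpha_j(E_jh_j^2)^2$. Hölder's inequality for the measure $\gamma_j\gamma_lp$ gives
$$\Big|\int\gamma_j\gamma_lh_jh_l\,p\Big|\le9A_{jl}^{1/2}(\alpha_jE_jh_j^2)^{1/2}(\alpha_lE_lh_l^2)^{1/2}.$$
Let $F'$ be $F$ with the terms between different groups deleted. Then $|F-F'|\le9K\sqrt\delta\,g\le F/2$, so $\frac23F'\le F\le2F'$.

*Normalizing a group.* Fix a group $J$. After an affine change of coordinates, $\bar S_J=I$. Then $\sum_{j\in J}(\Sigma_j+\mu_j\mu_j^T)=|J|\,I$, and in particular $|\mu_j|^2\le K$.

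For a pair in $J$ with $A_{jl}\ge\delta^2$, formula (2.1) gives $\|Z\|^2\le4\log(1/A_{jl})\le CL$. Since $\Sigma_j+\Sigma_l\preceq KI$, this implies $\|\Sigma_j-\Sigma_l\|\le CK\sqrt L$. Summing along paths in $J$ and averaging, we obtain $\|\Sigma_j-I\|\le CK^2\sqrt L$. So Lemma 1 applies to every $j\in J$ with $b\le CKL^{1/4}$.

*Checking (3.3).* Take $\phi_j=\gamma_j\sqrt{p/\varphi}$ for $j\in J$. Then $\|\cdot\|^2$ is the block of $F'$ belonging to $J$. By (3.2), $\|\cdot\|_\otimes^2$ is the corresponding block of $\mathcal P_0^{-1}$.

Let $h$ be a tuple of affine functions supported on $J$, and let $f=\sum_j\phi_jh_j$ have norm one. Then $g(h)\le1/\lambda$. Let $P=\langle \mathrm{He}_m,T\rangle$ with $\|T\|=1$ and $1\le m\le4$. We use Jensen's inequality for the probability density $f^2\varphi=s(h)^2p$, and then $s(h)^2\le\sum_j\gamma_jh_j^2$:
$$E[f^2|P|]\le\Big(\sum_{j\in J}\alpha_jE_j\big[h_j^2|P|^L\big]\Big)^{1/L}\le\Big(\frac{\sqrt3}\lambda\Big)^{1/L}\max_{j\in J}\|P\|_{L^{2L}(N_j)}\le C(2L)^{m/2}b^m.$$
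The middle step is Cauchy–Schwarz with $E_jh_j^4\le3(E_jh_j^2)^2$. The last step is hypercontractivity followed by Lemma 1. One more use of Cauchy–Schwarz gives (3.3) with $\beta=CKL^{3/4}$.

*Conclusion.* Apply Lemma 5 to each group. By the min-max principle, all but $O(K^8\beta^{12})$ eigenvalues of $F^{1/2}\mathcal P_0F^{1/2}$ lie in $[1/3,CK^4\beta^6]$. Adding $F^{1/2}g^{-1}F^{1/2}$, which lies between $\lambda I$ and $I$, proves the theorem. ∎

## 4 The scales of the Fisher information

We now turn to the unpreconditioned problem. The *number of scales* of one positive form relative to another is the number of intervals $[2^i,2^{i+1})$, $i\in\mathbb Z$, that contain a relative eigenvalue.

**Theorem 6.** *The number of scales of $F$ relative to $g$ is bounded by a function of the smallest weight $\alpha$ alone.*

Since $K\le1/\alpha$, the bound may depend on $K$. It is independent of $d$ and $\lambda$. To prove it we need (3.3) with $\beta$ independent of $\lambda$, and we obtain this by restricting to complex lines.

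### 4.1 Exponential sums in one variable

Consider entire functions
$$u(t)=\sum_{j=1}^KP_j(t)e^{q_j(t)}=\sum_{m\ge0}c_mt^m,\qquad q_j(t)=a_jt+b_jt^2,\quad\deg P_j\le2.$$
Let $M=3(2^K-1)$ and $[u]=(\sum_{m<M}|c_m|^2)^{1/2}$. Write $u_J$ for the sum over $j\in J$.

**Lemma 7.** (a) *If all $|a_j|,|b_j|\le1$, then $|c_m|\le C(K)4^mm^{-m/2}[u]$ for $m\ge1$.*

(b) *Let $B\ge1$. If all $|a_j|,|b_j|\le B$, and $|a_j-a_l|+|b_j-b_l|\ge1/B$ for $j\in J$ and $l\notin J$, then $[u_J]\le C(K,B)[u]$.*

*Proof.* (a) The operator $\partial-q_j'$ differentiates $P_j$ and raises the degree of each other $P_l$ by at most one. So $u$ is annihilated by
$$(\partial-q_K')^{3\cdot2^{K-1}}\cdots(\partial-q_2')^6(\partial-q_1')^3,\tag{4.1}$$
which has order $M$. Applying the factors one at a time gives functions $u_0=u,\dots,u_M=0$ with $u_i'=q_{j_i}'u_i+u_{i+1}$ and $|u_i(0)|\le C(K)[u]$. Gronwall's inequality along rays gives
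$$|u(t)|\le C(K)[u]\,e^{2|t|^2}.\tag{4.2}$$
Now use Cauchy's estimate on the circle $|t|=\sqrt m/2$.

(b) Suppose instead that $[u_J]=1$ and $[u]\to0$ along a sequence. By a rescaled form of (4.2), $u\to0$ locally uniformly and $u_J$ is locally bounded. Along a subsequence the exponents converge and $u_J\to v\ne0$. Then $v$ is annihilated by two operators of the form (4.1): one built from the limiting exponents in $J$, and one from those outside $J$.

Apply the factors of the first operator to $v$ in turn. The last nonzero result is a multiple of $e^{q_j}$ for some $j\in J$. The second operator gives a chain $v_0=v$, $v_{i+1}=(\partial-q_{l_i}')v_i$, ending in zero, with $l_i\notin J$.

Let $\mathcal U_i$ be the span of $v_i,v_{i+1},\dots$ over the rational functions. Each $\mathcal U_i$ is closed under differentiation, so $e^{q_j}\in\mathcal U_0$. Take the largest $i$ with $e^{q_j}\in\mathcal U_i$. Then $v_i\notin\mathcal U_{i+1}$, and $e^{q_j}\equiv\rho v_i$ modulo $\mathcal U_{i+1}$ for a rational function $\rho\ne0$. Differentiating gives $\rho'/\rho=q_j'-q_{l_i}'$. The left side vanishes at infinity and the right side is a nonzero polynomial, a contradiction. ∎

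### 4.2 Clusters of components

For the rest of Section 4, constants may depend on $\alpha$. We measure the distance between components by the Riemannian distance $\|\log(S_j^{-1/2}S_lS_j^{-1/2})\|$. We need two properties, both uniform in $d$.

- Among components within distance $R$ of $\varphi$, the distance is comparable to $\|S_j-S_l\|$, and hence to $|\mu_j-\mu_l|+\|\Sigma_j-\Sigma_l\|$, with constants depending only on $R$.
- The affinity tends to zero as the distance grows. Indeed, by (2.1) a lower bound on $A_{jl}$ bounds $\|Z\|$ and the normalized difference of means, and keeps the eigenvalues of $Z$ away from $\pm1$.

Fix a small absolute constant $\eta$, and link components at distance at most $\eta/K$. The resulting *clusters* have diameter at most $\eta$. In each cluster $J$ choose a component $N_J$. For a tangent vector $h$ and a set $X$ of components, put $\sigma_X=\sum_{j\in X}\alpha_jh_jN_j$. Define
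$$n_J=\|\sigma_J/N_J\|_{L^2(N_J)},\qquad |\sigma|_J=\sup\Big\{\int P\sigma:\ \deg P<M,\ \int P^2N_J\le1\Big\}.$$

In coordinates where $N_J=\varphi$, let $z$ be a standard complex Gaussian vector. The function
$$u_X(t)=\int e^{tz^Tx-t^2z^Tz/2}\sigma_X(x)\,dx=\sum_mc_m(z)t^m$$
has the form studied in Lemma 7, with $a_j=\mu_j^Tz$ and $b_j=\frac12z^T(\Sigma_j-I)z$. Orthogonality of the monomials in $z$ shows that $\|c_m\|_2$ is the norm of the degree $m$ Hermite component of $\sigma_X/\varphi$. It also gives
$$E_z[u_X]^2=|\sigma_X|_J^2,\qquad E_z|a_j-a_l|^2=|\mu_j-\mu_l|^2,\qquad E_z|b_j-b_l|^2=\tfrac12\|\Sigma_j-\Sigma_l\|^2.\tag{4.3}$$

**Lemma 8.** *For every cluster, $\|\sigma_J/N_J\|_{L^4(N_J)}\le C|\sigma_J|_J\le Cn_J$.*

*Proof.* Let $\rho=\max_{j\in J}\max\{|a_j|,|b_j|^{1/2}\}$. By (4.3) and hypercontractivity, $E_z\rho^q\le2K(C_0\eta q)^{q/2}$ for $q\ge4$, with $C_0$ absolute. Lemma 7(a), applied to $u_J(t/\rho)$, gives for $m\ge M$
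$$|c_m|\le C4^mm^{-m/2}\sum_{i<M}\rho^{m-i}|c_i|.$$
(If $\rho=0$, then $u_J$ is quadratic and $c_m=0$.) Choose $\eta$ with $4C_0\eta\le1/64$. By Cauchy–Schwarz and hypercontractivity for the $c_i$, we get $\|c_m\|_2\le C2^{-m}|\sigma_J|_J$.

For small $\eta$ the function $\sigma_J/\varphi$ lies in $L^2(\varphi)$ and equals its Hermite series. Its $L^4$ norm is at most $\sum_m3^{m/2}\|c_m\|_2\le C|\sigma_J|_J$. The second inequality is Cauchy–Schwarz. ∎

**Proposition 9.** *We have $c\sum_Jn_J^2\le F(h)\le C\sum_Jn_J^2$.*

*Proof.* Let $\sigma=\sum_J\sigma_J$, so that $F(h)=\int\sigma^2/p$. The upper bound follows from $p\ge\alpha N_J$.

For the lower bound, first let $X$ be a union of clusters with diameter at most $R$. Put $p_X=\sum_{j\in X}\alpha_jN_j$, $f=\sigma_X/p_X$ and $n_X=\sum_{J\subset X}n_J$. Fix a cluster $J\subset X$ and normalize $N_J=\varphi$.

By (4.3) and the inequalities of Markov and Carbery–Wright, the hypothesis of Lemma 7(b) holds for $u_X$ with probability tending to one as $B\to\infty$, at a rate depending only on $K$ and $R$. Since $[u_J]^2$ is a polynomial of bounded degree in Gaussian variables, $E_z[u_J]^4\le C(E_z[u_J]^2)^2$. For large enough $B$, the exceptional event therefore carries at most half of $E_z[u_J]^2$. Lemmas 8, 7(b) and 1 now give, in this order,
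$$n_J\le C|\sigma_J|_J\le C(R)|\sigma_X|_J\le C(R)\|f\|_{L^2(p_X)}.$$
Lemma 8 and $p_X\ge\alpha N_J$ also give $\|f\|_{L^4(p_X)}\le Cn_X$. From Hölder's inequality $\|f\|_2^3\le\|f\|_1\|f\|_4^2$ we conclude that
$$\int|\sigma_X|\ge c(R)\,n_X.\tag{4.4}$$

Next choose $1=R_1<R_2<\cdots$ so that distances above $R_{i+1}$ force affinities below $\varepsilon_i$, where $\sqrt{\varepsilon_i}$ is a small multiple of $c(KR_i)$. The single-linkage partitions at thresholds $R_i$ and $R_{i+1}$ coincide for some $i\le K$. The parts $X$ of this partition have diameter at most $KR_i$, and affinities between different parts are below $\varepsilon_i$.

Partition $\mathbb R^d$ into sets $\Omega_X$ on which $p_X$ is largest. Then $\int_{\Omega_X^c}p_X\le\sum_{Y\ne X}\int\sqrt{p_Xp_Y}\le K^2\varepsilon_i$. By Cauchy–Schwarz, $\int_{\Omega_X^c}|\sigma_X|\le C\sqrt{\varepsilon_i}\,n_X$. With (4.4) this yields
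$$F(h)^{1/2}\ge\int|\sigma|\ge\sum_X\Big(\int|\sigma_X|-2\int_{\Omega_X^c}|\sigma_X|\Big)\ge c\sum_Jn_J.\qquad∎$$

### 4.3 Proof of Theorem 6

The property of having boundedly many scales survives direct sums, passage to dual forms, and changes of either form by bounded factors. It also passes both ways between a space and a subspace of bounded codimension $r$. Indeed, by interlacing, an interval free of one spectrum contains at most $r$ points of the other.

By Proposition 9 it suffices to treat the form $n_J^2$ of one cluster, with $N_J=\varphi$. By Lemma 1, used in both directions, $g$ is comparable to $\sum_jEh_j^2$ on this cluster. The latter is comparable to $\sum_j\|H_j\|^2$ when the leading $d\times d$ blocks of the $H_j$ are traceless. So we may count scales relative to the Frobenius norm.

Take $\phi_j=\alpha_jN_j/\varphi$. Lemma 8 gives $\|T_m(f,f')\|\le\sqrt{m!}\,\|f\|_4\|f'\|_4\le C\|f\|\|f'\|$, so (3.3) holds with bounded $\beta$. By Lemma 5 we may replace $n_J^2$ by $\|\cdot\|_\otimes^2$, and then by its dual (3.2).

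The form (3.2) is the sum, over the rows $\rho=(\rho_j)_{j\in J}$ of $R$, of the squared norm of $\rho$ as a functional on $\mathcal V_1$. In the notation of the proof of Lemma 5, write $e_i=\sum_jc_{ij}\phi_j$ and $w_l=\sum_j\phi_j\,w_{lj}^Ty$. Regard $U$ as a subspace of $\mathbb R^D$, with projection $\Pi_U$. By (3.5), the squared norm of $\rho$ is comparable to
$$\sum_i\Big|\Pi_U\sum_jc_{ij}\rho_j\Big|^2+\sum_l\Big(\sum_jw_{lj}^T\rho_j\Big)^2.\tag{4.5}$$

Let $V\subset\mathbb R^D$ be spanned by $U^\perp$ and the vectors $w_{lj}$. Its dimension is bounded. The sum of (4.5) over the rows is invariant under $R_j\mapsto OR_jO^T$ for every orthogonal $O$ that fixes $V$ pointwise. Its eigenspaces are therefore invariant subspaces for this group.

The symmetric matrices split into boundedly many irreducible representations of the group: some trivial ones, $\dim V$ copies of $V^\perp$, and the traceless symmetric matrices on $V^\perp$. Hence the form has boundedly many distinct eigenvalues. ∎

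## 5 Batch and stochastic optimization for GMMs

### 5.1 Batch methods

**Theorem 10.** *Let the data be drawn from a GMM. Almost surely, for all large $n$, restarted CG and LBFGS started close enough to $\hat\theta_n$ halve the gap in cost every $m$ iterations, where:*

(a) *$m=\lceil(2KL)^{C}\rceil$, with $C$ absolute, for $\mathcal L_n$ in the metric (3.1), using a fixed admissible partition and sample averages for the $\Gamma_J$;*

(b) *$m=\lceil(2L)^{C(\alpha)}\rceil$ for the unpenalized lifted objective and the metric of [7].*

At the same point, the contraction factor of EM is $1-\lambda+o(1)$.

*Proof.* It suffices to find a polynomial as in Lemma 3 for the limiting Hessian. For large $n$ that polynomial then satisfies the hypothesis of Lemma 2. In case (a) the limit is $\mathcal PF$, so Theorem 4 and Lemma 3(a) apply.

In case (b), the variables of [7] are the log-odds of the weights, with the Euclidean metric, and the matrices
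$$\begin{pmatrix}\Sigma_j+r_j\mu_j\mu_j^T&r_j\mu_j\\ r_j\mu_j^T&r_j\end{pmatrix},$$
with the affine-invariant metric. Up to a constant, their objective multiplies $\alpha_jN_j$ by $r_j^{-1/2}e^{-1/(2r_j)}$. The logarithm of this factor is maximal at $r_j=1$, with second derivative $-1/2$. So the limiting Hessian is $F(h)+\frac12\sum_j\alpha_j\dot r_j^2$, with $h$ in the hyperplane $\sum_j\alpha_jE_jh_j=0$.

Computing at $N_j=\varphi$ shows that the metric on the $j$th matrix is $2\operatorname{Var}_j(h_j)+\dot r_j^2$. The metric on the log-odds is comparable to $\sum_j(E_jh_j)^2$. The full metric is thus comparable to $g(h)+|\dot r|^2$, with constants depending on $\alpha$. By Theorem 6 and the stability properties in Section 4.3, the spectrum has boundedly many scales. It lies in $[c(\alpha)\lambda,C(\alpha)]$, so Lemma 3(b) applies. ∎

### 5.2 A stochastic method

Theorem 10 does not quantify the sample size or the neighborhood. We do so for a version of Fisher scoring with growing batches, a device also used in [6].

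Let $\nu=K\binom{d+2}2$ be the number of parameters and $\tau=\alpha\lambda$. Constants are again absolute. Given a starting mixture $\theta_0$ whose weights sum to one, proceed as follows.

1. Draw $n_0=\lceil C\nu\tau^{-1}\log^3(2\nu/\tau)\rceil$ points from $\theta_0$. Use them to estimate $F$ and the $\Gamma_J$ at $\theta_0$, with a partition admissible for $\lambda/2$. This gives $\hat F$ and $\hat{\mathcal P}$. The matrix $\hat F$ is applied to vectors and never formed.
2. Put $T=\lfloor\log_2(c'\tau\sqrt{n/\nu})\rfloor$. Take disjoint batches of the data of sizes $\lfloor2^{t-T-1}n\rfloor$, for $t=1,\dots,T$.
3. For each $t$, compute the differential $R$ at $\theta_{t-1}$ on batch $t$. Run $\lceil(2KL)^C\rceil$ steps of linear CG on $\hat Fh=R$, starting from zero, with preconditioner $\hat{\mathcal P}$. Set $\theta_t=\theta_{t-1}-h$.

**Theorem 11.** *Let the data be drawn from $\theta$, with Fisher information $F$. Suppose that $n\ge C\nu/\tau^2$ and $F(\theta_0-\theta)^{1/2}\le c\tau$. Then, with probability at least $0.98$,*
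$$F(\theta_T-\theta)\le C\nu/n.$$
*The method reads the data once. It takes $\mathrm{poly}(K,L)\log n$ CG steps and $nd^2\,\mathrm{poly}(K,L,\log 2d)$ arithmetic operations.*

Up to the constant, $\nu/n$ is the asymptotic error of maximum likelihood itself.

*Proof.* Write $|h|^2=F(h)$, with dual norm $|\cdot|_*$, and $\|h\|^2=\sum_jE_jh_j^2$. Then $\tau\|h\|^2\le|h|^2$. A subscript $v$ refers to the mixture $\theta+v$. Assume $|v|\le c\tau$, so that $\|v\|\le c\sqrt\tau$. Hypercontractivity gives exponential moments for quadratics, and hence
$$\sum_j\alpha_jE_j\big[e^{5|v_j|}h_j^4\big]\le C\|h\|^4.\tag{5.1}$$

*The information is stable.* The derivative of $s_{tv}(h)\sqrt{p_{tv}}$ with respect to $t\in[0,1]$ is
$$\big[s_{tv}(vh)-\tfrac12s_{tv}(v)s_{tv}(h)\big]\sqrt{p_{tv}},$$
where $vh=(v_jh_j)_j$. By Jensen's inequality and (5.1), its $L^2$ norm is at most $C\|v\|\|h\|\le Cc|h|$. For small $c$, the form $F_v$ is therefore within a factor $1\pm0.01$ of $F$. The same holds for $g_v$ and for the weights, since $E_j[|e^{v_j}-1|h_j^2]\le C\|v\|E_jh_j^2$. In particular $F_v\ge\frac\lambda2g_v$.

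*The mean differential.* At $\theta+v$ the expected differential is $h\mapsto\int s_v(h)(p_v-p)$. We have
$$1-p/p_v=s_v(v)-s_v(e^{-v}-1+v).$$
By (5.1), the last term has $L^2(p_v)$ norm at most $C\|v\|^2\le Cc|v|$. So the expected differential is within $0.01|v|$ of $F_vv$ in the norm $|\cdot|_*$.

*The noise.* By (5.1) again,
$$\|s_v(h)(\sqrt p-\sqrt{p_v})\|_2\le\|s_v(h)\|_{L^4(p_v)}\|p/p_v-1\|_{L^4(p_v)}\le C\|h\|\|v\|.$$
Hence $\int s_v(h)^2p\le2|h|^2$. Summing over an orthonormal basis for $F$, the sampling error $\xi$ of a fresh batch of size $b$ satisfies $\mathbb E|\xi|_*^2\le2\nu/b$.

*The linear systems.* Rudelson's theorem [21] concerns $n_0$ independent copies of a vector $W\in\mathbb R^\nu$ with $\mathbb EWW^T=I$, where $n_0\geq\nu$. It bounds the expected spectral error of their empirical second moment by $C\sqrt{q/n_0}\,(\mathbb E|W|^q)^{1/q}$ with $q=\log n_0$, provided this is below one.

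For the whitened score at $\theta_0$, hypercontractivity bounds the $L^q$ norm of each coordinate by $Cq/\sqrt\tau$. So $(\mathbb E|W|^q)^{1/q}\le Cq\sqrt{\nu/\tau}$. With probability $0.99$, the estimate $\hat F$ is thus within a factor $1\pm0.01$ of the information at $\theta_0$. The $\Gamma_J$ are restrictions of that form and are estimated equally well. By Theorem 4 and Lemma 3(a), each CG run has relative error at most $0.01$ in the norm of $\hat F$.

*Induction.* Put $v_t=\theta_t-\theta$. As long as $|v_{t-1}|\le c\tau$, the preceding estimates give
$$|v_t|\le\tfrac14|v_{t-1}|+2|\xi_t|_*.$$
Conditionally on such a past, Markov's inequality shows that $|\xi_t|_*>40\cdot2^{T-t}\sqrt{\nu/n}$ has probability at most $2^{t-T}/200$. These probabilities sum to at most $0.01$. Outside these events, the choice $c'=c/160$ gives $|v_t|\le2^{-t}c\tau$ by induction. Hence $|v_T|\le320\sqrt{\nu/n}$.

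Finally, each CG step costs $O(n_0Kd^2+K^2d^3)$, and $Tn_0\le Cn\log^3(2\nu)$. This gives the operation count. ∎

## 6 Conclusions and future work

Overlap makes the likelihood of a Gaussian mixture badly conditioned, but in a structured way. Apart from a few directions, the Fisher information is governed by Gram matrices of order at most $K(d+1)$, and its spectrum has boundedly many scales. Riemannian first-order methods therefore need polylogarithmically many iterations in $1/\lambda$, where EM needs order $1/\lambda$.

The results are theoretical, and we have run no experiments. The exponents in Theorem 4 are large and were not optimized. The constant in Theorem 6 comes from a compactness argument and is not explicit. We assume exact arithmetic, and Theorem 10 uses restarts and exact line searches, whereas the solvers of [7] use a Wolfe line search. Further questions include over-specified mixtures, where $\lambda=0$, misspecified data, and an analogue of (3.1) for hidden Markov models.
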